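\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Beyond the Union Bound: Tail Latency of Erasure-coded Storage with Probabilistic Scheduling and Light-tailed Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A read from an erasure-coded storage system waits for the slowest of several queues. For Poisson requests and probabilistic scheduling, Aggarwal, Al-Abbasi, Fan and Lan bounded the probability that the latency reaches $x$ by a sum of Chernoff bounds, one for each node. That bound, like the martingale and independence bounds for fork-join queues, gains nothing from the fact that the queues are fed by the same requests. We give a closed-form bound that uses this dependence. It applies to heterogeneous files and nodes whenever the earlier bound does, and it can be smaller than all of these bounds by a power of the number of chunks. We also prove lower bounds for schedulers whose choices are pairwise negatively correlated, under a light-tail regularity condition that covers shifted exponential service. If the nodes serving a file have the same service law and access probabilities, we determine the tail probability up to a constant factor, uniformly in $x\ge1$, the code and the number of files. If the nodes are arbitrary and there are $r$ files, the optimized bound is within a factor $(Cx)^{O(r)}$ of the truth, however many nodes there are. The constants depend only on the regularity condition.
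\end{abstract}

\section{Introduction}

Erasure codes give storage systems high reliability with much less space than replication. The price is paid in latency. A file stored with an $(n,k)$ code is read from $k$ nodes, and one congested node delays the whole read. Since service targets are usually percentiles, one needs the probability that the latency $L_i$ of file $i$ reaches a threshold $x$.

Aggarwal, Al-Abbasi, Fan and Lan \cite{AAFL} studied this probability under the probabilistic scheduling of \cite{Xiang}, in which a request for file $i$ uses node $j$ with probability $\pi_{ij}$. Let $\Lambda_j$, $\rho_j$ and $M_j$ be the arrival rate, the load and the service-time moment generating function of node $j$. Their main theorem states that
\begin{equation}\label{old}
\Pr(L_i\ge x)\le\sum_j \pi_{ij}e^{-t_jx}\,\frac{(1-\rho_j)t_jM_j(t_j)}{t_j-\Lambda_j(M_j(t_j)-1)}
\end{equation}
for all $t_j>0$ with $\Lambda_j(M_j(t_j)-1)<t_j$. This approach is developed further in \cite{TTLoC,Mono}.

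Two kinds of sharper bound are known for fork-join queues. \emph{Martingale bounds} \cite{Rizk,Fidler,Khuda} apply Kingman's inequality \cite{Kingman} to each node and then take a union bound. In the present model this reduces the fraction in \eqref{old} to $M_j(t_j)$. \emph{Independence bounds} \cite{Nelson,Wang} show that the latency is stochastically smaller than it would be with independent queues. For $m$ identical nodes accessed uniformly at random, Wang et al.\ \cite{Wang} proved that this is asymptotically exact when $k=o(m^{1/4})$. Neither kind of bound can go below the value for independent queues. However, a burst of requests congests many nodes at once, and these bounds count the burst once for each node.

The closest work on this effect is by Schol, Vlasiou and Zwart. For $k$ identical \emph{Brownian} queues with a common input and $x$ a fixed multiple of $\log k$, they found the tail asymptotics as $k\to\infty$, with a transition between a dependent and an asymptotically independent regime \cite{SVZ1}. For identical queues with light-tailed service that all receive every request, they proved a central limit theorem for the longest waiting time \cite{SVZ2}. These results do not give tail bounds for the storage model, which has general service laws, many files, partial overlaps and unequal nodes.

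We condition on the arrival times of the file requests. Given these, a union bound over the nodes, truncated at one, is accurate for negatively correlated schedulers. It remains to average it over the arrivals. The pattern comes from channel coding. The truncated union bound appears in \cite{PPV}, replacing the truncation by a power $s\le1$ is Gallager's idea \cite{Gallager}, and our free parameters $a_l$ resemble the tilting measures in \cite{Shamai}. Powers have also been used to sharpen output bounds in network calculus \cite{Nikolaus}.

Our results are as follows.
\begin{itemize}
\item Theorem~\ref{main} is a closed-form upper bound for every placement and every probabilistic scheduler. It needs only finite moment generating functions. It improves \eqref{old} for every admissible choice of the $t_j$, and it allows larger $t_j$.
\item Theorem~\ref{classes} assumes regular nodes (Definition~\ref{reg}) and a negatively correlated scheduler. When the nodes serving the file fall into a bounded number of classes, it determines $\Pr(L_i\ge x)$ up to a constant factor for all $x\ge1$. It shows that the earlier bounds can be too large by a power of $k$.
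\item Theorem~\ref{hetero} makes the same two assumptions but lets all nodes differ. It shows that the optimized form of Theorem~\ref{main} is tight up to a factor $(Cx)^{O(r)}$, where $r$ is the number of files. This factor does not depend on the number of nodes.
\item Theorem~\ref{design} concerns regular nodes with a common service law and a common load. There \eqref{old} cannot distinguish between designs. Reading from fixed disjoint groups is optimal up to a constant factor, and uniformly random access can be worse by a power of $k$.
\end{itemize}

Section II describes the model. Section III proves the upper bound and Section IV studies its tightness. Section V applies the results to scheduling, Section VI gives a numerical comparison, and Section VII concludes.

\section{System Model}

We use the model of \cite{AAFL}. There are $m$ nodes and $r$ files. File $i$ is stored with an $(n_i,k_i)$ MDS code, and its requests form a Poisson process of rate $\lambda_i>0$. Each request draws a set $A_i$ of $k_i$ nodes holding chunks of the file and sends one chunk request to each. The laws of these sets form the \emph{scheduler}. Put $\pi_{ij}=\Pr(j\in A_i)$ and $S_i=\{j:\pi_{ij}>0\}$, so that $|S_i|\le n_i$.

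Node $j$ serves chunks in order of arrival, with service times distributed as $X_j$. The arrival processes, the access sets and all service times are mutually independent. We write
\[
M_j(t)=\E e^{tX_j},\qquad \Lambda_j=\sum_l\lambda_l\pi_{lj},\qquad \rho_j=\Lambda_j\E X_j,
\]
and assume $\rho_j<1$. The index $l$ always runs over files.

The scheduler is \emph{negatively correlated} if $\Pr(j,j'\in A_l)\le\pi_{lj}\pi_{lj'}$ for all $l$ and all $j\ne j'$. Fixed sets and uniformly random $k_l$-subsets have this property. By dependent rounding \cite{Srinivasan}, every matrix with $\pi_{lj}\in[0,1]$ and $\sum_j\pi_{lj}=k_l$ is realized by such a scheduler. Only our lower bounds use this property.

Tag a file-$i$ request that arrives at time $0$ in steady state, with access set $A_i$ and service times $X_j$. Let $N_l(v)$ be the number of file-$l$ requests in $[-v,0)$, and let $Y_j(v)$ be the work sent to node $j$ in that interval minus $v$. The usual representation of the stationary workload gives
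\begin{equation}\label{loynes}
W_j=\sup_{v\ge0}Y_j(v),\qquad Q_j=X_j+W_j,\qquad L_i=\max_{j\in A_i}Q_j .
\end{equation}
The supremum is attained almost surely. The work that one file-$l$ request brings to node $j$ has moment generating function
\[
g_{lj}(t)=1+\pi_{lj}(M_j(t)-1),
\]
and we put $h_{lj}=\log g_{lj}$. Finally, $\cE$ is the $\sigma$-field generated by the processes $N_l$. It records when each file was requested, but not the access sets or the service times.

\section{Bounds on Tail Latency}

We use Ville's inequality: a nonnegative right-continuous supermartingale $V$ satisfies $\Pr(\sup_vV(v)\ge z)\le\E V(0)/z$. The next theorem applies it to a whole group of nodes at once.

\begin{theorem}\label{main}
Partition $S_i$ into groups. For each group $G$ choose a number $s=s_G\in(0,1]$ and positive numbers $a_l=a_{l,G}$. For each $j\in G$ choose $t_j>0$ such that $M_j(t_j)<\infty$ and
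\begin{equation}\label{cond}
\sum_l\lambda_l\left[(1-s)a_l^{s}+s\,a_l^{s-1}g_{lj}(t_j)-1\right]\le s\,t_j .
\end{equation}
Then, for every scheduler with access probabilities $\pi_{lj}$ and every $x\ge0$,
\begin{equation}\label{new}
\Pr(L_i\ge x)\le\sum_G\Big(\sum_{j\in G}\pi_{ij}M_j(t_j)e^{-t_jx}\Big)^{s_G}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $G$ and let $\delta$ be the inner sum in \eqref{new}. For $j\in G$ define
\[
V_0(v)=\exp\Big(\sum_l\big[sN_l(v)\log a_l-v\lambda_l(a_l^s-1)\big]\Big),\qquad
V_j(v)=e^{t_jY_j(v)}\,V_0(v)^{-(1-s)/s}.
\]
Consider the filtration that reveals the tagged request at $v=0$ and the earlier requests as $v$ increases. The logarithms of $V_0$ and $V_j$ are L\'evy processes in this filtration. We have $\E V_0(1)=1$ and
\[
\log\E V_j(1)=\sum_l\lambda_l\big(a_l^{s-1}g_{lj}(t_j)-1\big)-t_j+\frac{1-s}{s}\sum_l\lambda_l(a_l^s-1),
\]
which is at most $0$ by \eqref{cond}. So $V_0$ is a martingale and each $V_j$ is a supermartingale. Hence
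\[
V(v)=\sum_{j\in G\cap A_i}e^{t_j(X_j-x)}V_j(v)
\]
is a supermartingale with $\E V(0)=\delta$.

Suppose that $Q_j\ge x$ for some $j\in G\cap A_i$. At a time when $Y_j$ is maximal we then have $V\ge V_0^{-(1-s)/s}$. At that time the weighted arithmetic-geometric mean inequality gives
\[
(1-s)\delta^sV_0+s\,\delta^{s-1}V\ge V_0^{1-s}V^s\ge1 .
\]
The left side is a nonnegative supermartingale with initial mean $\delta^s$, so this has probability at most $\delta^s$. Summing over the groups proves \eqref{new}.
\end{proof}

\begin{remark}
For $s=1$, condition \eqref{cond} reads $\Lambda_j(M_j(t_j)-1)\le t_j$, and \eqref{new} is the martingale bound mentioned in the introduction. Each term of \eqref{old} is larger than the corresponding term of this bound by the factor $\E e^{t_jW_j}>1$. The new part of Theorem~\ref{main} is the range $s<1$.
\end{remark}

Let $B_i(x)$ be the smaller of $1$ and the infimum of the right side of \eqref{new} over all admissible choices. Call two nodes $j,j'$ \emph{equivalent} if they have the same service law and $\pi_{lj}=\pi_{lj'}$ for every file $l$.

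\begin{corollary}\label{one}
Suppose that the nodes of $S_i$ are equivalent, with moment generating function $M$ and $\pi_{lj}=q_l$. For $0<s\le1$ and $t>0$,
\begin{equation}\label{simple}
\Pr(L_i\ge x)\le\big(k_iM(t)e^{-tx}\big)^s
\quad\text{whenever}\quad
\sum_l\lambda_l\big[(1+q_l(M(t)-1))^s-1\big]\le st .
\end{equation}
For shifted exponential service with rate $\alpha$ and shift $\beta$, this applies with $t<\alpha$ and $M(t)=\alpha e^{\beta t}/(\alpha-t)$.
\end{corollary}

\begin{proof}
Use one group, with $t_j=t$ and $a_l=g_{lj}(t)$.
\end{proof}

\section{Tightness of the Bounds}

\begin{definition}\label{reg}
Let $H\ge2$. Node $j$ is \emph{$H$-regular} if $\rho_j\le1-1/H$, $\operatorname{Var}X_j\ge1/H$, and there is $\bar t_j>0$ with
\[
\Lambda_j\log M_j(\bar t_j)\ge\bar t_j,\qquad M_j(\bar t_j+1/H)\le H .
\]
\end{definition}

This condition involves only $\Lambda_j$ and the service law. It holds for some $H$ whenever $0<\rho_j<1$ and $M_j(t)$ is finite below some $\alpha\in(0,\infty)$ and tends to infinity as $t\uparrow\alpha$. Shifted exponential, gamma and phase-type laws are examples.

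From now on, $c$ and $C$ denote positive constants that depend \emph{only on $H$} and may change from line to line. We write $f\asymp f'$ for $cf'\le f\le Cf'$. We fix $x\ge1$ and often omit it from the notation.

For a regular node define
\[
\phi_j(t,s)=\sum_l\lambda_l\frac{g_{lj}(t)^s-1}{s}-t,\qquad
\sigma_j^2=\sum_l\lambda_l\pi_{lj}^2,
\]
where the fraction means $h_{lj}(t)$ at $s=0$. Let $\theta_j(s)$ be the positive root of $\phi_j(\cdot,s)$, which exists by Lemma~\ref{params} below. Thus $\theta_j(1)$ is the upper limit for $t_j$ in \eqref{old}. For $\kappa>0$ put
\begin{equation}\label{U}
\Gamma_j(s)=\frac{1+s^{3/2}\sigma_j^2\sqrt x}{(1+\sigma_j^2\sqrt x)^s\,\big(1+s(1-s)\sigma_j\sqrt x\big)},\qquad
U_j(\kappa)=\min_{0\le s\le1}\Gamma_j(s)\big(\kappa e^{-\theta_j(s)x}\big)^s .
\end{equation}
Note that $\Gamma_j(0)=\Gamma_j(1)=1$. Since $(1+z)^s\le s^{-3s/2}(1+s^{3/2}z)\le2(1+s^{3/2}z)$ for $z\ge0$, we have
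\begin{equation}\label{gam}
\frac1{2(1+s\sigma_j\sqrt x)}\le\Gamma_j(s)\le1+\sigma_j^2\sqrt x .
\end{equation}

We first reduce the tail probability to a quantity involving one node. We then show that this quantity has order $U_j$, and deduce the two tightness theorems.

\subsection{Reduction to a single node}

Let $P_j=\Pr(Q_j\ge x\mid\cE)$ and $F_j(\kappa)=\E\min(1,\kappa P_j)$.

\begin{lemma}\label{reduce}
Let $\mu=\sum_j\pi_{ij}P_j$. Then $\Pr(L_i\ge x)\le\E\min(1,\mu)$. If the scheduler is negatively correlated, then for every positive probability vector $(\gamma_j)_{j\in S_i}$,
\begin{equation}\label{red}
\Pr(L_i\ge x)\ge\frac12\,\E\min(1,\mu)\ge\frac12\sum_{j\in S_i}\gamma_jF_j(\pi_{ij}/\gamma_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be the number of $j\in A_i$ with $Q_j\ge x$. Then $\E[N\mid\cE]=\mu$, which gives the upper bound.

For the lower bound we use a standard dependence argument \cite{Lehmann}. Attach to each request a potential service time at every node, and condition on these times and on $\cE$. The event $\{Q_j\ge x\}$ is increasing in the indicators that record which past requests used node $j$. For two indicators $\iota,\iota'$ and increasing functions $f,f'$,
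\[
\operatorname{Cov}(f(\iota),f'(\iota'))=(f(1)-f(0))(f'(1)-f'(0))\operatorname{Cov}(\iota,\iota').
\]
So, for $j\ne j'$, making the two indicators of one request independent cannot decrease the probability of $\{Q_j\ge x,\,Q_{j'}\ge x\}$. Apply this to each request in a finite past, and let that past increase. Averaging over the service times, which are independent between nodes, gives
\[
\Pr(Q_j\ge x,\ Q_{j'}\ge x\mid\cE)\le P_jP_{j'} .
\]
The tagged set is also negatively correlated, so $\E[N^2\mid\cE]\le\mu+\mu^2$. By the Cauchy--Schwarz inequality, $\Pr(N\ge1\mid\cE)\ge\mu/(1+\mu)\ge\frac12\min(1,\mu)$. The last inequality in \eqref{red} is the concavity of $z\mapsto\min(1,z)$.
\end{proof}

\subsection{Estimates for a single node}

Fix an $H$-regular node, drop its index, and write $q_l=\pi_{lj}$. Files with $q_l=0$ may be ignored. Let $I=[0,\bar t+1/(2H)]$.

\begin{lemma}\label{params}
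We have $\Lambda\asymp1$ and $\sigma\le C$. For $t\in I$ and $0\le s\le3$,
\[
h_l(t)\asymp q_lt,\qquad h_l'(t)\asymp q_l,\qquad h_l''(t)\asymp q_l,\qquad \partial_t^2\phi(t,s)\asymp1 .
\]
The positive root $\theta(s)$ exists, is unique, and lies in $[c,\bar t]$. With $d=d(s)=\partial_t\phi(\theta(s),s)$,
\begin{equation}\label{drift}
d\asymp1,\qquad-\theta'(s)\asymp\sigma^2,\qquad
\sum_l\lambda_lg_l^sh_l-\theta=-s\theta'd ,
\end{equation}
where $g_l$ and $h_l$ are evaluated at $\theta=\theta(s)$. The function $u(s)=s\theta(s)$ satisfies $u'>0$ and $u''<0$.
\end{lemma}

\begin{proof}
On $I$ we have $1\le g_l\le H$ and $\E[X^pe^{tX}]\le C$ for $p=1,2,3$. Since $1/H\le\E X^2\le(\E X\,\E X^3)^{1/2}$, we get $\E X\ge c$. Hence $\sigma^2\le\Lambda\le C$, and Jensen's inequality gives $\bar t\le C$. By convexity, $\bar t\le\Lambda\log M(\bar t)\le\Lambda\bar tM'(\bar t)$, so $\Lambda\ge c$.

Next, $h_l'=q_lM'/g_l\asymp q_l$, and integration gives the estimate for $h_l$. The number $h_l''(t)$ is the variance of the work brought by one request after exponential tilting by $t$. It is at most $q_lM''(t)$. The tilting density is at least $1/H$, so it is also at least $q_l\operatorname{Var}(X)/H$. Therefore $\partial_t^2\phi=\sum_l\lambda_lg_l^s(h_l''+s(h_l')^2)\asymp1$.

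We have $\phi(0,s)=0$ and $\partial_t\phi(0,s)=\rho-1\le-1/H$. Since $h_l\ge q_l\log M$, we also have $\phi(\bar t,s)\ge\phi(\bar t,0)\ge0$. With convexity, these facts give the claims about $\theta(s)$ and $d$. Moreover $-\theta'd=\partial_s\phi=\sum_l\lambda_l\int_0^{h_l}ze^{sz}\,dz\asymp\sigma^2$.

Finally, differentiate the identity $\sum_l\lambda_l(e^{sh_l(\theta(s))}-1)=u(s)$, using $\sum_l\lambda_lg_l^sh_l'=d+1$. The first derivative gives the identity in \eqref{drift}, which can be rewritten as $u'd=\sum_l\lambda_lg_l^s(\theta h_l'-h_l)>0$. The second derivative gives
\[
u''d=-\sum_l\lambda_lg_l^s\big[(h_l+s\theta'h_l')^2+s(\theta')^2h_l''\big]<0 .\qedhere
\]
\end{proof}

Define
\[
R_v(t)=\log\E[e^{tY(v)}\mid\cE]=\sum_lN_l(v)h_l(t)-tv,\qquad \Pi_v=\sum_lN_l(v)q_l .
\]
Then $\E e^{sR_v(t)}=e^{vs\phi(t,s)}$. Primes on $R_v$ denote derivatives in $t$.

The Berry--Esseen theorem \cite{Feller} concerns a sum of independent variables and the normal law with the same mean and variance. Their distribution functions differ by at most an absolute constant times the sum of the third absolute central moments, divided by the variance to the power $3/2$. By subdividing time, it also applies to compound Poisson variables. We use it in two ways, for $t\in I$ with $t\ge\theta(1)/2$ and for $0\le s\le1$.
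\begin{itemize}
\item[(N1)] Condition on $\cE$ and tilt by $e^{tY(v)-R_v(t)}$. Then $Y(v)$ has mean $R_v'(t)$ and variance $R_v''(t)\asymp\Pi_v$. Each request contributes a third moment of at most $Cq_l$, so the normal approximation has error at most $C\Pi_v^{-1/2}$.
\item[(N2)] Let file-$l$ requests arrive at rate $\lambda_lg_l(t)^s$. Then $R_v(t)$ has variance $\asymp\sigma^2v$ and jumps of size at most $\log H$. The normal approximation has error at most $C/(\sigma\sqrt v)$.
\end{itemize}

\begin{lemma}\label{moments}
For every interval $J\subseteq[0,\infty)$ and every positive $t\in I$,
\begin{equation}\label{max}
\Pr\big(X+Y(v)\ge x\text{ for some }v\in J\mid\cE\big)\le H\exp\Big(-tx+\sup_{v\in J}R_v(t)\Big).
\end{equation}
For $w\ge0$ and $0<s<s'\le3$,
\begin{equation}\label{mom}
\E\big[\Pr(Q\ge w\mid\cE)^s\big]\le\frac{s'}{s'-s}\big(He^{-\theta(s')w}\big)^s,\qquad
\Pr(W\ge w)\ge ce^{-\theta(1)w}.
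\end{equation}
\end{lemma}

\begin{proof}
Given $\cE$, the process $e^{t(X+Y(v))-R_v(t)}$ is a martingale with mean $M(t)\le H$. Ville's inequality gives \eqref{max}, with any real threshold in place of $x$. For $t=\theta(s')$, the process $e^{s'R_v(t)}$ is a martingale with mean one. So $\Pr(\sup_vR_v(t)\ge z)\le e^{-s'z}$, and integration gives the first part of \eqref{mom}.

For the second part, tilt the random walk $(Y(n))_{n\ge0}$ by $\theta(1)$. Its steps then have mean $d(1)\ge c$ and second moment at most $C$. Lorden's inequality \cite{Lorden} bounds the mean overshoot of any level $w\ge0$ by the second moment of a step divided by its mean. Undoing the tilt at the first passage time and using Jensen's inequality gives $\Pr(W\ge w)\ge e^{-\theta(1)(w+C)}$.
\end{proof}

The next result is the main estimate of this section.

\begin{proposition}\label{core}
For an $H$-regular node, $F(\kappa)\asymp U(\kappa)$ for all $\kappa>0$ and $x\ge1$.
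\end{proposition}

\begin{proof}
For $s\in(0,1]$ write
\[
\theta=\theta(s),\qquad y=\theta x-\log\kappa,\qquad v_*=x/d(s)\asymp x,\qquad \zeta=(1+\sigma^2\sqrt x)^{-1},
\]
so that $(\kappa e^{-\theta x})^s=e^{-sy}$. Let $\eta_0=\min(\theta(1)/2,1/(2H))$. In each half of the proof, $C_*\ge1$ is a sufficiently large constant that depends only on $H$. If $s\sigma\sqrt x\ge C_*$, then $x\ge cC_*^2$ and $s\ge cx^{-1/2}$.

\medskip\noindent\textbf{Upper bound.}
We show that $F(\kappa)\le C\Gamma(s)e^{-sy}$ for every $s\in(0,1]$. The case $s=0$ is the trivial bound $F\le1$.

If $s\sigma\sqrt x<C_*$, use $\min(1,z)\le z^s$ and \eqref{mom} with $s'=2s$. Since $s(\theta(s)-\theta(2s))x\le Cs^2\sigma^2x\le C$, this gives $F\le Ce^{-sy}$. That is enough by \eqref{gam}.

Now let $s\sigma\sqrt x\ge C_*$ and $b=\lceil1/(s\sigma)^2\rceil$. Then $b\asymp1/(s\sigma)^2$, and $b\le v_*/4$ if $C_*$ is large. Cover $[0,\infty)$ by the blocks $J=[n,n+b]$ with $n=0,b,2b,\dots$. Let $P_J$ be the left side of \eqref{max}, so that $F\le\sum_J\E\min(1,\kappa P_J)$.

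Fix a block, and let $\Delta$ be its distance from $v_*$. Put $t=\theta+\eta$, where $|\eta|=\epsilon\min(\Delta/x,1)$ for a small constant $\epsilon\le\eta_0$. Take $\eta\ge0$ if $J$ lies to the left of $v_*$, and $\eta\le0$ otherwise. Let
\[
Z=\log\kappa-tx+\sup_{v\in J}R_v(t).
\]

By (N1), the tilted law of $Y(v)$ gives mass at most $C\Pi_v^{-1/2}$ to any unit interval. Undoing the tilt and summing a geometric series gives $\Pr(Y(v)\ge z\mid\cE)\le C\Pi_v^{-1/2}e^{R_v(t)-tz}$ for every real $z$. Also $Y(\lceil v\rceil)\ge Y(v)-1$. Take $z=x-1-X$, average over $X$, and sum over the integers in $J$. Together with \eqref{max}, this yields
\begin{equation}\label{block}
\kappa P_J\le Ce^Z\min\big(1,b\,\Pi_n^{-1/2}\big).
\end{equation}

The martingale $e^{sR_v(t)-vs\phi(t,s)}$ has second moment $\exp(v\sum_l\lambda_l(g_l(t)^s-1)^2)$, which is at most $C$ for $v\le b$. Independent increments and Doob's $L^2$ inequality therefore give
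\[
\E e^{sZ}\le C\kappa^s\max_{v\in J}e^{s(v\phi(t,s)-tx)} .
\]
For $v\in J$ and $\epsilon$ small enough, Taylor's formula gives
\[
v\phi(t,s)-tx+\theta x\le-|\eta|\,d\,|v-v_*|+C\eta^2(v_*+|v-v_*|)\le-c\min(\Delta^2/x,\Delta).
\]
Hence
\begin{equation}\label{decay}
\E e^{sZ}\le Ce^{-sy}e^{-cs\min(\Delta^2/x,\Delta)} .
\end{equation}
There are at most $Cx$ blocks with $n<v_*/2$, and each has $\Delta\ge v_*/4$. By \eqref{block}, \eqref{decay} and \eqref{gam}, they contribute at most $Cxe^{-c\sqrt x}e^{-sy}\le C\Gamma(s)e^{-sy}$.

For a block with $n\ge v_*/2$, let $\widetilde\Pr$ be the measure with density $e^{sZ}/\E e^{sZ}$. Under it, the processes $N_l$ on $[0,n]$ are independent Poisson processes with rates $\lambda_lg_l(t)^s\ge\lambda_l$, and they are independent of $Z-R_n(t)$. Chebyshev's inequality gives $\widetilde\Pr(\Pi_n<\Lambda n/2)\le C/x$. So this event contributes at most $Cx^{-1}\E e^{sZ}$ to $\E\min(1,\kappa P_J)$.

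Outside this event, \eqref{block} gives $\kappa P_J\le e^{Z'}$, where $Z'=Z+\log(Cs^{-2}\zeta)$. By (N2), the $\widetilde\Pr$-probability that $Z'$ lies in a given unit interval is at most $C/(\sigma\sqrt x)$. Summing over unit intervals and using $s^{-2s}\le C$, we obtain
\[
\E\min(1,e^{Z'})=\E e^{sZ'}\cdot\widetilde\E\min\big(e^{-sZ'},e^{(1-s)Z'}\big)
\le\frac{C\zeta^s}{1+s(1-s)\sigma\sqrt x}\,\E e^{sZ}.
\]
Here we also used that the minimum under $\widetilde\E$ is at most one. The last fraction is at least $c/x$, so it absorbs the exceptional event. Finally,
\[
\sum_Je^{-cs\min(\Delta^2/x,\Delta)}\le C\Big(1+\frac{\sqrt{x/s}}b+\frac1{sb}\Big)\le C\big(1+s^{3/2}\sigma^2\sqrt x\big).
\]
With \eqref{decay}, this proves $F\le C\Gamma(s)e^{-sy}$.

\medskip\noindent\textbf{Lower bound.}
We first prove that
\begin{equation}\label{maincase}
F(\kappa)\ge c\,\Gamma(s)e^{-sy}\qquad\text{if }0<s\le1,\quad s\sigma\sqrt x\ge C_*\quad\text{and}\quad\log\kappa=u'(s)x .
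\end{equation}
In this case $y=-s\theta'(s)x$. The constants in Steps 1--3 do not depend on $C_*$, which is chosen after them. Write $R_n=R_n(\theta)$ and $R_n'=R_n'(\theta)$. Let $\mathcal N$ be the set of integers $n$ with $|n-v_*|\le\sqrt{x/s}$. Then $|\mathcal N|\ge\sqrt{x/s}$. Since $\sqrt{x/s}\le Cx^{3/4}$, we have $n\asymp x$ on $\mathcal N$.

\smallskip\noindent\emph{Step 1: the probability of a burst of requests.}
Fix a level $\xi$ with $|\xi-y|\le(2+\sigma)\sigma\sqrt x$. For constants $C_1,C_2\ge1$ chosen below, define
\[
D_n=\big\{\xi\le R_n\le\xi+C_1/s,\ \ |R_n'-dn|\le C_2\sqrt x\big\}.
\]
Let $\tau$ be the first $n\in\mathcal N$ for which $D_n$ occurs, and let $\tau=\infty$ if there is none.

Let $\Pr_s$ be the law under which the request rates are $\lambda_lg_l(\theta)^s$. Its density up to time $n$ is $e^{sR_n}$. We have $\E_sR_n'=dn$, and $\E_sR_n=yn/v_*$ by \eqref{drift}. Thus $|\E_sR_n-\xi|\le C\sigma\sqrt x$ on $\mathcal N$. If $C_*\ge C_1$, the interval $[\xi,\xi+C_1/s]$ has length at most $\sigma\sqrt x$. Its mass under the normal law in (N2) is then at least $cC_1/(s\sigma\sqrt x)$. We can therefore fix $C_1$ so that $R_n$ lies in this interval with $\Pr_s$-probability at least $1/(s\sigma\sqrt x)$.

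If $|R_n'-dn|>C_2\sqrt x$, the centered increment of $R'$ over one half of $[0,n]$ exceeds $C_2\sqrt x/2$ in absolute value. By Chebyshev's inequality this has probability at most $C/C_2^2$. Given that half, (N2) applied to the other half shows that $R_n$ lies in the interval with probability at most $CC_1/(s\sigma\sqrt x)$. So we can fix $C_2$ such that
\begin{equation}\label{single}
{\Pr}_s(D_n)\ge\frac1{2s\sigma\sqrt x}\qquad(n\in\mathcal N).
\end{equation}

Since $\phi(\theta,s)=0$,
\[
\log\E_se^{-sR_1/2}=\log\E e^{sR_1/2}=-\frac12\sum_l\lambda_l\big(g_l(\theta)^{s/2}-1\big)^2\le-cs^2\sigma^2 .
\]
Markov's inequality now gives $\sum_{n\ge0}\Pr_s(R_n\le C_1/s)\le C/(s\sigma)^2$. By the Markov property at $\tau$, the expected number of events $D_n$, $n\in\mathcal N$, that occur is at most $\Pr_s(\tau<\infty)\min(|\mathcal N|,C/(s\sigma)^2)$. Compare this with \eqref{single}, and then undo the change of measure using $R_\tau\le\xi+C_1/s$. The result is
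\begin{equation}\label{burst}
\Pr(\tau<\infty)\ge ce^{-s\xi}\,\frac{1+s^{3/2}\sigma^2\sqrt x}{s\sigma\sqrt x}.
\end{equation}

\smallskip\noindent\emph{Step 2: the work received during a burst.}
Let $n\in\mathcal N$ and $0\le w\le\sqrt x$. On $D_n$ we have $|R_n'-(x-w)|\le C\sqrt{x/s}$ and $\Pi_n\asymp R_n'+n\asymp x$. Thus $R_n''(t)\asymp x$ on $I$. So there is $t$ with $R_n'(t)=x-w$ and $|t-\theta|\le C/\sqrt{sx}\le\eta_0$. By convexity, for a constant $C_3$,
\[
R_n(t)-t(x-w)\ge R_n-\theta(x-w)+(t-\theta)\big(R_n'-(x-w)\big)\ge\xi-\theta(x-w)-C_3/s .
\]
By (N1), there is a constant $C_4$ such that the law of $Y(n)$ tilted by $t$ gives mass at least $c/\sqrt x$ to $[x-w,x-w+C_4)$. Undoing the tilt shows that, on $D_n$,
\begin{equation}\label{local}
\kappa\Pr\big(x-w\le Y(n)<x-w+C_4\mid\cE\big)\ge cx^{-1/2}e^{\xi-y-C_3/s}e^{\theta w}.
\end{equation}

\smallskip\noindent\emph{Step 3: reaching the threshold.}
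Let $T=\zeta\sqrt x$, so that $c\le T\le\min(\sqrt x,\sigma^{-2})$. Let $\mathcal W$ be the set of multiples of $C_4$ in $[0,T]$. Then $|\mathcal W|\asymp T$. Put
\[
\Xi_n=\sum_{w\in\mathcal W}e^{\theta w}\Pr\Big(\sup_{v\ge n}\big(Y(v)-Y(n)\big)\ge w\,\Big|\,\cE\Big).
\]
The intervals in \eqref{local} are disjoint for $w\in\mathcal W$, and $Y$ has independent increments given $\cE$. Hence
\[
\kappa P\ge cx^{-1/2}e^{\xi-y-C_3/s}\,\Xi_n\qquad\text{on }D_n .
\]
The variable $\Xi_n$ depends only on the increments of the $N_l$ after $n$, so it is independent of $\{\tau=n\}$. We have $\theta\ge\theta(1)$ and $(\theta-\theta(3))T\le C$. So \eqref{mom}, with exponents $2$ and $3$, and Minkowski's inequality give $\E\Xi_n\ge cT$ and $\E\Xi_n^2\le CT^2$. The Paley--Zygmund inequality $\Pr(\Xi\ge\E\Xi/2)\ge(\E\Xi)^2/(4\E\Xi^2)$ then gives $\Pr(\Xi_n\ge cT)\ge c$. Consequently, for a constant $c_0\le1$,
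\begin{equation}\label{level}
\Pr\big(\kappa P\ge c_0\zeta e^{\xi-y-C_3/s}\big)\ge c\Pr(\tau<\infty).
\end{equation}

For $e^{-\sigma\sqrt x}\le z\le1$, take $\xi=y+C_3/s+\log(z/\zeta)$. This level is allowed in Step 1 if $C_*\ge C_3$. By \eqref{burst} and \eqref{level},
\[
F(\kappa)\ge c_0\int_0^1\Pr(\kappa P\ge c_0z)\,dz
\ge c\,\zeta^se^{-sy}\,\frac{1+s^{3/2}\sigma^2\sqrt x}{s\sigma\sqrt x}\int_{e^{-\sigma\sqrt x}}^1z^{-s}\,dz .
\]
The last integral is at least $\sigma\sqrt x/(1+(1-s)\sigma\sqrt x)$. This proves \eqref{maincase}.

\smallskip\noindent\emph{Step 4: the remaining cases.}
Suppose that $\sigma\sqrt x\ge C_*$, and put $s_1=C_*/(\sigma\sqrt x)$. By continuity of $u'$, \eqref{maincase} gives $F\ge cU$ whenever $u'(1)x\le\log\kappa\le u'(s_1)x$. The ratio $F(\kappa)/\kappa$ is nonincreasing. So for smaller $\kappa$, the case $s=1$ gives $F(\kappa)\ge c\kappa e^{-\theta(1)x}\ge cU(\kappa)$. At $\log\kappa=u'(s_1)x$ we have $s_1y\le Cs_1^2\sigma^2x\le C$ and $\Gamma(s_1)\ge c$. Since $F$ is nondecreasing, $F(\kappa)\ge c\ge cU(\kappa)$ for larger $\kappa$.

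Finally, suppose that $\sigma\sqrt x<C_*$. Then $(\theta(1)-\theta(3))x\le C$. By \eqref{mom} and the Paley--Zygmund inequality, $P\ge ce^{-\theta(1)x}$ with probability at least $c$. Hence $F(\kappa)\ge c\min(1,\kappa e^{-\theta(1)x})\ge cU(\kappa)$.
\end{proof}

\subsection{Classes of equivalent nodes}

\begin{theorem}\label{classes}
Suppose that the nodes of $S_i$ are $H$-regular and that the scheduler is negatively correlated. For each class $G$ of equivalent nodes in $S_i$, let $\kappa_G=\sum_{j\in G}\pi_{ij}$, and let $U_G$ be the function \eqref{U} of its members. Then, for all $x\ge1$,
\[
c\max_GU_G(\kappa_G)\le\Pr(L_i\ge x)\le C\sum_GU_G(\kappa_G),
\]
where $c$ and $C$ depend only on $H$. The upper bound holds for every scheduler. If there is only one class, then
\[
\Pr(L_i\ge x)\asymp U(k_i)\qquad\text{and}\qquad B_i(x)\le C(1+\sigma\sqrt x)\Pr(L_i\ge x).
\]
\end{theorem}

\begin{proof}
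The members of a class $G$ have the same conditional probability $P_j$, which we call $P_G$. So $\min(1,\mu)$ lies between the maximum and the sum of the terms $\min(1,\kappa_GP_G)$. Lemma~\ref{reduce} and Proposition~\ref{core} give the two-sided bound. For one class, Corollary~\ref{one} with $t=\theta(s)$ gives $B_i(x)\le H(k_ie^{-\theta(s)x})^s$ for every $s\in[0,1]$. Now apply \eqref{gam}.
\end{proof}

\begin{remark}\label{gain}
Consider one class, with the service law, the rates $\lambda_l$ and the probabilities $q_l$ fixed. Let $k=k_i\to\infty$ and $x=(\log k)/\chi$ for a fixed $\chi>0$. By Theorem~\ref{classes} and \eqref{gam}, both $\Pr(L_i\ge x)$ and $B_i(x)$ equal $e^{-xE(\chi)+O(\log x)}$, where
\[
E(\chi)=\max_{0\le s\le1}\big(u(s)-s\chi\big).
\]
The bound \eqref{old}, the martingale bound and the independence bound are all at least $1-(1-\Pr(Q\ge x))^k$. By \eqref{mom}, this is at least $c\min(1,ke^{-\theta(1)x})$, which corresponds to using only $s=0$ and $s=1$. Since $u$ is strictly concave, the interval $u'(1)<\chi<u'(0)$ is nonempty, and on it the unique maximizer lies in $(0,1)$. There the three earlier bounds exceed both the true probability and $B_i(x)$ by a positive power of $k$.
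\end{remark}

\subsection{Arbitrary nodes}

If no two nodes are equivalent, the two sides of Theorem~\ref{classes} may differ by a factor of order $n_i$. The next theorem has no such dependence. For $0<p\le1$ define
\[
f_j(p)=\inf_{0<s\le1}p^{-1/s}e^{-\theta_j(s)x}.
\]
As a function of $\log(1/p)\ge0$, the quantity $\log f_j$ is a finite infimum of affine functions with slopes at least one. So $f_j$ is continuous and strictly decreasing, and it tends to infinity as $p\downarrow0$. Let $p_i(x)$ be the solution of
\begin{equation}\label{fixed}
\sum_{j\in S_i}\pi_{ij}f_j(p)=1,
\end{equation}
and put $p_i(x)=1$ if the left side exceeds one at $p=1$. Let $\bar\sigma=\max_{j\in S_i}\sigma_j$, which is at most $C$. Let $r_i\le r$ be the number of distinct nonzero vectors $(\pi_{lj})_{j\in S_i}$ as $l$ runs over the files.

\begin{theorem}\label{hetero}
Suppose that the nodes of $S_i$ are $H$-regular and that the scheduler is negatively correlated. The service laws and access probabilities are otherwise arbitrary. Then, for all $x\ge1$,
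\[
\frac{c\,p_i(x)}{1+\bar\sigma\sqrt x}\le\Pr(L_i\ge x)\le B_i(x)\le C\big(1+C\bar\sigma\sqrt x\big)^{r_i+2}p_i(x),
\]
where $c$ and $C$ depend only on $H$. In particular, $B_i(x)\le(Cx)^{(r_i+3)/2}\Pr(L_i\ge x)$.
\end{theorem}

\begin{proof}
Write $p=p_i(x)$. For the first inequality, take $\gamma_j$ proportional to $\pi_{ij}f_j(p)$ in \eqref{red}. The normalizing sum is at least one, so $\kappa_j=\pi_{ij}/\gamma_j$ is at least $1/f_j(p)$. By the definition of $f_j$, we get $(\kappa_je^{-\theta_j(s)x})^s\ge p$ for all $s\in[0,1]$. Proposition~\ref{core} and \eqref{gam} give $F_j(\kappa_j)\ge cp/(1+\bar\sigma\sqrt x)$ for every $j$, as required. The second inequality is Theorem~\ref{main}.

For the third inequality we may assume $p<1$, since $B_i(x)\le1$. Then \eqref{fixed} holds and implies $p\ge e^{-Cx}$. So we may also assume that $x$ exceeds a constant $x_0$ depending only on $H$. We now construct parameters for Theorem~\ref{main}.

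For each $j$, take a minimizer in the definition of $f_j(p)$ and round it up to a multiple $s_j$ of $1/\lceil\bar\sigma^2x\rceil$. This does not increase $p^{-1/s}$, and by \eqref{drift} it lowers $\theta_j(s)$ by at most $C/x$. Hence
\begin{equation}\label{round}
e^{-\theta_j(s_j)x}\le Cp^{1/s_j}f_j(p).
\end{equation}
Consider the vectors $(h_{lj}(\theta_j(s_j)))_l$, $j\in S_i$, in the norm $\|z\|^2=\sum_l\lambda_lz_l^2$. They have norm at most $C\bar\sigma$ and lie in a subspace of dimension $r_i$. By comparing volumes, a maximal $x^{-1/2}$-separated subset of them has at most $(1+C\bar\sigma\sqrt x)^{r_i}$ points. Assign each node to a nearest point of this subset. Group the nodes that have the same assigned point $z$ and the same value $s_j=s$. There are at most $(1+C\bar\sigma\sqrt x)^{r_i+2}$ groups.

In such a group take $a_l=e^{z_l}\in[1,H]$ and $t_j=\theta_j(s)-C_0/x$, with a constant $C_0$ to be chosen. Put $\epsilon_l=h_{lj}(t_j)-z_l$. If $x_0$ is large in terms of $C_0$, then $t_j>0$, $|\epsilon_l|\le\log H$, $\sum_l\lambda_l\epsilon_l^2\le3/x$ and $\phi_j(t_j,s)\le-cC_0/x$. The left side of \eqref{cond} minus its right side equals
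\[
s\,\phi_j(t_j,s)+\sum_l\lambda_la_l^s\big(1-s+se^{\epsilon_l}-e^{s\epsilon_l}\big).
\]
The expression in parentheses is at most $s(e^{\epsilon_l}-1-\epsilon_l)\le Cs\epsilon_l^2$. So the difference is at most $s(C-cC_0)/x$, and \eqref{cond} holds when $C_0$ is large. By \eqref{round} and \eqref{fixed}, the group contributes at most
\[
\Big(Cp^{1/s}\sum_{j\in G}\pi_{ij}f_j(p)\Big)^s\le Cp
\]
to \eqref{new}. Multiplying by the number of groups completes the proof.
\end{proof}

\section{Optimizing Weighted Latency Tail Probability}

The objective minimized in \cite{AAFL} is the average of \eqref{old} over the files, weighted by their arrival rates. It depends on the placement and the scheduler only through the rates $\Lambda_j$. We show that designs with the same rates can have very different tails.

Let $k_i=k$ for every file, and let $m=\nu k$ for an integer $\nu\ge2$. Fix one service law and one rate $\Lambda$ that make a node $H$-regular, and give all nodes this law. A design is \emph{balanced} if $\Lambda_j=\Lambda$ for all $j$. A balanced design is \emph{grouped} if the nodes are split into $\nu$ sets of size $k$ and each file is always read from one fixed set. It is \emph{uniform} if $n_i=m$ and every $A_i$ is a uniformly random $k$-subset of the nodes.

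Write $U^{(q)}$ and $u_q$ for the functions $U$ and $u$ of a node whose nonzero access probabilities all equal $q$. Such a node has
\begin{equation}\label{phiq}
\sigma^2=q\Lambda,\qquad \phi(t,s)=\Lambda\,\frac{(1+q(M(t)-1))^s-1}{qs}-t .
\end{equation}

\begin{theorem}\label{design}
In this setting, the following hold for every file $i$ and every $x\ge1$.
\begin{enumerate}
\item Every balanced design, with any scheduler, has $\Pr(L_i\ge x)\ge cU^{(1)}(k)$. Every grouped design has $\Pr(L_i\ge x)\le CU^{(1)}(k)$.
\item The uniform design has $\Pr(L_i\ge x)\asymp U^{(1/\nu)}(k)$.
\end{enumerate}
Moreover, fix $\nu$ and $\chi\in(u_1'(1),u_1'(0))$, and let $x=(\log k)/\chi$. Then there is $\delta>0$ such that $U^{(1/\nu)}(k)\ge k^\delta U^{(1)}(k)$ for all large $k$.
\end{theorem}

\begin{proof}
Given a balanced design, split each file $l$ into files $(l,A)$ with rate $\lambda_l\Pr(A_l=A)$ and fixed access set $A$. This leaves the queues unchanged, and $L_i$ is a mixture of the latencies of the files $(i,A)$. The new scheduler is negatively correlated and its access probabilities are $0$ or $1$. So \eqref{red} with $\gamma_j=1/k$ and Proposition~\ref{core} give the lower bound $cU^{(1)}(k)$. In grouped and uniform designs, $S_i$ is a single class, and Theorem~\ref{classes} gives the other two estimates.

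For $0<s<1$ and $t>0$, the fraction in \eqref{phiq} is strictly decreasing in $q$, by concavity. Hence $u_{1/\nu}(s)<u_1(s)$ on $(0,1)$, with equality at $0$ and $1$. For the given $\chi$, the function $u_1(s)-s\chi$ has its unique maximizer in $(0,1)$. So the exponent $E(\chi)$ of Remark~\ref{gain} is strictly larger for $q=1$ than for $q=1/\nu$. The last claim follows from \eqref{gam}.
\end{proof}

These estimates hold for each file, and therefore for any weighted average over the files. Whenever the request rates permit a grouped design, it minimizes the weighted latency tail probability among balanced designs, up to a constant factor.

\section{Numerical Results}

We evaluate the explicit bounds for a grouped design with shifted exponential service. We take $\beta=0.8$, $\alpha=5$ and $\Lambda=0.9$, so that the mean service time is $1$ and the load is $0.9$.

Here $\theta(1)\approx0.1985$, and neither \eqref{old} nor the martingale bound can use a larger $t$. Corollary~\ref{one} allows $s=1/4$ and $t=0.69$. Indeed $\log M(0.69)\approx0.7005$, so $\Lambda(M(t)^s-1)\approx0.1723<0.1725=st$. Table~\ref{tab} shows the resulting guarantees on the 99th percentile. The entries are evaluations of the formulas, not simulations.

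\begin{table}[ht]
\centering
\caption{Upper bounds on the 99th percentile of latency, rounded to the nearest integer.}
\label{tab}
\begin{tabular}{lcc}
\hline\hline
Bound & $k=10$ & $k=100$\\
\hline
Bound \eqref{old} of \cite{AAFL}, best $t$ & 52 & 65\\
Martingale bound ($s=1$), best $t$ & 36 & 47\\
Corollary~\ref{one} with $s=1/4$, $t=0.69$ & 31 & 34\\
\hline\hline
\end{tabular}
\end{table}

The service times in this example vary little, so most of the congestion comes from the shared arrivals. This is a favorable case for $s<1$.

\section{Conclusions}

We replaced the union bound over nodes by a supermartingale bound that uses the dependence created by shared requests. For regular nodes and negatively correlated schedulers, we found the order of the tail probability when there are boundedly many classes of nodes. Under the same assumptions, the new bound is tight up to a polynomial in $x$ for arbitrary nodes and a bounded number of files.

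Three limitations remain. The constants in the tightness results are not explicit. Heavy-tailed service is not covered. When the codes are wide and there are also many files with unrelated access probabilities, Theorem~\ref{main} still holds, but the gaps in Theorems~\ref{classes} and~\ref{hetero} can both be large.

\begin{thebibliography}{99}
\bibitem{AAFL} V. Aggarwal, A. O. Al-Abbasi, J. Fan, and T. Lan, ``Taming tail latency for erasure-coded, distributed storage systems,'' arXiv:1703.08337, 2017.
\bibitem{Xiang} Y. Xiang, T. Lan, V. Aggarwal, and Y.-F. R. Chen, ``Joint latency and cost optimization for erasure-coded data center storage,'' \emph{IEEE/ACM Trans. Netw.}, vol. 24, no. 4, 2016.
\bibitem{TTLoC} A. O. Al-Abbasi, V. Aggarwal, and T. Lan, ``TTLoC: Taming tail latency for erasure-coded cloud storage systems,'' \emph{IEEE Trans. Netw. Service Manag.}, 2019.
\bibitem{Mono} V. Aggarwal and T. Lan, ``Modeling and optimization of latency in erasure-coded storage systems,'' arXiv:2005.10855, 2020.
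\bibitem{Rizk} A. Rizk, F. Poloczek, and F. Ciucu, ``Stochastic bounds in fork-join queueing systems under full and partial mapping,'' \emph{Queueing Syst.}, vol. 83, 2016.
\bibitem{Fidler} M. Fidler and Y. Jiang, ``Non-asymptotic delay bounds for $(k,l)$ fork-join systems and multi-stage fork-join networks,'' arXiv:1512.08354, 2015.
\bibitem{Khuda} W. R. KhudaBukhsh, A. Rizk, A. Fr\"ommgen, and H. Koeppl, ``Optimizing stochastic scheduling in fork-join queueing models: Bounds and applications,'' arXiv:1612.05486, 2016.
\bibitem{Kingman} J. F. C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 60, 1964.
\bibitem{Nelson} R. Nelson and A. N. Tantawi, ``Approximate analysis of fork/join synchronization in parallel queues,'' \emph{IEEE Trans. Comput.}, vol. 37, 1988.
\bibitem{Wang} W. Wang, M. Harchol-Balter, H. Jiang, A. Scheller-Wolf, and R. Srikant, ``Delay asymptotics and bounds for multi-task parallel jobs,'' \emph{Queueing Syst.}, vol. 91, 2019; arXiv:1710.00296.
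\bibitem{SVZ1} D. Schol, M. Vlasiou, and B. Zwart, ``Tail asymptotics for the delay in a Brownian fork-join queue,'' \emph{Stochastic Process. Appl.}, 2023.
\bibitem{SVZ2} D. Schol, M. Vlasiou, and B. Zwart, ``Extreme values for the waiting time in large fork-join queues,'' preprint, 2023.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Gallager} R. G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 11, 1965.
\bibitem{Shamai} S. Shamai and I. Sason, ``Variations on the Gallager bounds, connections, and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{Nikolaus} P. Nikolaus and J. Schmitt, ``Improving output bounds in the stochastic network calculus using Lyapunov's inequality,'' in \emph{Proc. IFIP Networking}, 2018.
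\bibitem{Srinivasan} A. Srinivasan, ``Distributions on level-sets with applications to approximation algorithms,'' in \emph{Proc. IEEE FOCS}, 2001.
\bibitem{Lehmann} E. L. Lehmann, ``Some concepts of dependence,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{Lorden} G. Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\end{thebibliography}

\end{document}
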